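\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\def\T{\mathbb{T}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\sT{\mathsf{T}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Two-Sided Resolvent Estimates and Pseudospectra\\
of Nilpotent Toeplitz Matrices\\ with an All-Ones Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $n\times n$ matrices $f(S)+\delta J$, where $S$ is the
shift, $J$ is the all-ones matrix, and $f$ is a polynomial vanishing
to order $t+1\ge2$ at the origin. Morimoto, Katori and Shirai regarded
$t$ as time, enclosed the pseudospectra in disks with constants
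depending on $t$ and $n$, and conjectured the shape of the component
containing the origin. For fixed $f$, large $n$ and $|\delta|\le n$,
we determine the norm of the resolvent in $0<|z|\le n^3$ up to a power
of $n$. For $\eps$ smaller than $\min\{1,|\delta|\}$ by a power of
$n$, it follows that the component is given by the set where a
size-reduced symbol curve winds at least twice, with a relative error
$O(\log n/n)$ in the reduction parameter. For $f(s)=s^{t+1}(1+bs)$
with $b\ge0$ this proves the conjecture in asymptotic form.
We also give inner and outer disks, with the optimal exponent of
$\eps$ and with constants uniform in $1\le t\le n-2$. The outer disk
requires small $\eps$ and the non-vanishing of an explicit number.
Finally, for fixed $f$ and $\delta\ne0$, we find the limit
distribution of the eigenvalues under exponentially small Gaussian
noise, which accounts for the numerically observed separation of
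symbol curves.

\medskip
\noindent Keywords: Nonnormal matrices, Toeplitz matrices, Rank-one
perturbations, Pseudospectra, Symbol curves, Gaussian perturbations

\medskip
\noindent{\it 2020 Mathematics Subject Classification:}
15A18; 15B05; 47A10; 60B20
\end{abstract}

\section{Introduction}

Let $M\in\C^{n\times n}$, and list its singular values in increasing
order, $\tau_1(M)\le\dots\le\tau_n(M)$. The
\textit{$\eps$-pseudospectrum} of $M$ is the open set
\[
\sigma_\eps(M):=\{z\in\C:\tau_1(zI-M)<\eps\}.
\]
Since $\tau_1(zI-M)=\|(zI-M)^{-1}\|^{-1}$, it is the set where the
2-norm of the resolvent exceeds $1/\eps$ \cite{TE}. If $0$ is an
eigenvalue, $\sigma^0_\eps(M)$ denotes the connected component
containing $0$. We write $\D(z,r)$ for an open disk and $\T$ for the
unit circle.

Let $S=S_n=(\delta_{j\,k-1})_{1\le j,k\le n}$ be the
\textit{shift matrix}. Take a polynomial
$\phi(s)=1+b_1s+b_2s^2+\cdots$ and an integer $1\le t\le n-2$, and put
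\[
m:=t+1,\qquad f(s):=s^m\phi(s),\qquad d:=\deg f,\qquad N:=f(S).
\]
The matrix $N$ is a nilpotent Toeplitz matrix with \textit{symbol}
$f$. For $z\in\C$ we order the roots of $f(\zeta)=z$, with
multiplicity, so that $|\zeta_1(z)|\le\dots\le|\zeta_d(z)|$.
Reichel and Trefethen \cite{RT} described the pseudospectra of $N$ by
the sets $f(\D(0,r))=\{|\zeta_1|<r\}$ with $r$ close to $\eps^{1/n}$.
Off the symbol curve $f(\T)$, the number of exponentially small
singular values of $zI-N$ is the winding number of that curve; see
\cite{BG} and \cite[Section 10]{BVZ}. For random perturbations of
banded Toeplitz matrices we refer to \cite{BPZ,SV,OW}. Exponentially
small noise is treated in \cite[Theorem 2.11]{Bas}.

Morimoto, Katori and Shirai \cite{MKS1,MKS2} introduced the system
\begin{equation}
A:=N+\delta J,\qquad J:=\1\1^{\sT},\quad \1:=(1,\dots,1)^{\sT},
\quad\delta\in\C,
\end{equation}
with $t$ in the role of time, mainly for $\phi(s)=1+bs$. Put
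\[
p:=\Big\lfloor\frac{n-1}{m}\Big\rfloor,\qquad
k_0:=\Big\lceil\frac{n-1}{m}\Big\rceil,\qquad \varpi:=mk_0 .
\]
They identified $k_0$ as the index of the eigenvalue $0$. Their main
estimate \cite[Theorem 3.8]{MKS2} is
\begin{equation}
\sigma_\eps(A)\subseteq
\D\big(0,(\eps C_0)^{(t+1)/(n+t+1)}\big)\cup
\bigcup_j\D(\lambda_j,\eps C_j),
\label{old}
\end{equation}
where the $\lambda_j$ are the non-zero eigenvalues. The inclusion is
one-sided, and the dependence of its constants on $(t,n)$ is left
open for $b\ne0$. On numerical evidence they conjectured
\cite[Section 5 (1)]{MKS2} that $\sigma^0_\eps(A)$ is the region
enclosed by the curve $f(\eps^{1/\varpi}\T)$ after its outermost loop
is deleted. They also asked why, under weak noise, the outer loop of
$f(\T)$ stays in place while its inner part shrinks.

General results do not settle these questions. The asymptotics of
pseudospectra as $\eps\to0$ \cite{TE,GMMSW} concern a fixed matrix.
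The results of \cite{KS} on corner perturbations concern the limit
spectra. The rank comparison principle \cite[Theorem 2.6]{OW} loses
the logarithm of the least singular value, which is here of order $n$.

Our results are the following.
\begin{description}
\item{(i)} At every time $1\le t\le n-2$, $\sigma^0_\eps(A)$ contains
the disk of radius $C^{-1}(\eps/n^2)^{1/k_0}$ for $\eps\le1$. If
$\delta\neq0$ and $a:=\1^{\sT}N^p\1\ne0$, it is contained in the disk
of radius $C\{\eps(n+|\delta|^{-1})/|a|\}^{1/k_0}$ whenever this
radius is at most $1$. The constant $C$ depends only on $\phi$.
(See Theorem \ref{alltimes}.)

\item{(ii)} Let $f$ be fixed, $n$ large, $|\delta|\le n$ and
$0<|z|\le n^3$. Put $\rho_j:=\min\{1,|\zeta_j|\}$. Up to a power of
$n$, $\tau_1(zI-A)$ equals
\[
\operatorname{median}\big\{\rho_1(z)^{m(p+1)},\ |\delta|,\
\rho_2(z)^{\varpi}\big\}
\]
times a product over the boundedly many non-zero eigenvalues that
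are very close to $z$. (See Theorem \ref{resolvent}.)

\item{(iii)} Let $\Omega^0(r)$ be the component containing $0$ of
\begin{equation}
\Omega(r):=\{z\in\C:|\zeta_2(z)|<r\}.
\end{equation}
A point off the curve $f(r\T)$ belongs to $\Omega(r)$ exactly when
the curve winds around it at least twice. For fixed $f$, large $n$,
$0<|\delta|\le n$ and $0<\eps\le n^{-C}\min\{1,|\delta|\}$,
\[
\Omega^0\big((n^{-C}\eps)^{1/\varpi}\big)\subseteq\sigma^0_\eps(A)
\subseteq\Omega^0\big((n^{C}\eps)^{1/\varpi}\big).
\]
For $\phi=1+bs$ with $b\ge0$, the closure of $\Omega^0(r)$ is the
conjectured region. (See Theorem \ref{shape} and
Corollary \ref{conj}.)

\item{(iv)} For fixed $f$, $\delta\ne0$ and $r\in(0,1)$, the
eigenvalue distribution of $A+r^nZ$ with complex Gaussian $Z$
converges to an explicit measure. In $f(\D(0,r))$ this measure is
carried by the reduced curve $f(r\T)$, and in $\{|\zeta_2|>r\}$ it is
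unaffected by the noise. (See Theorem \ref{gauss}.)
\end{description}

In short, once $|\delta|$ is well above $\eps$, the term $\delta J$
removes the smallest singular value of $zI-N$, and the second root
$\zeta_2$ takes over the role that $\zeta_1$ has for $N$.
Section \ref{sec:sv} deals with the singular values of $zI-N$.
Section \ref{sec:ev} contains the key step, a lower bound for the
characteristic polynomial of $A$ that remains valid where several
roots $\zeta_j$ have the same modulus. We prove (i)--(iii) in
Section \ref{sec:ps} and (iv) in Section \ref{sec:gauss}.
Section \ref{sec:future} records what remains open. Two auxiliary
arguments are given in the appendices.

\section{Singular-Value Dynamics}\label{sec:sv}

\subsection{Estimates at an arbitrary time}

Put $\beta:=1+\sum_j|b_j|$ and $\nu:=n-mp\in\{1,\dots,m\}$. Then
$\|N\|\le\beta$, and $k_0=p$ if $\nu=1$, while $k_0=p+1$ otherwise.
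We have $N^{p+1}=0$. The matrix $N^p$ vanishes outside its upper right
$\nu\times\nu$ corner, where it equals $\phi(S_\nu)^p$. Hence, with
$[s^k]$ denoting a Taylor coefficient,
\begin{equation}
a:=\1^{\sT}N^p\1=[s^{\nu-1}]\frac{\phi(s)^p}{(1-s)^2}.
\label{a}
\end{equation}
Since $\dim\ker N=m\ge2$, the origin is an eigenvalue of $A$.
For $z\ne0$ let
\[
R(z):=(zI-N)^{-1}=\sum_{j=0}^pz^{-j-1}N^j,\qquad
\gamma(z):=\1^{\sT}R(z)\1,\qquad D(z):=1-\delta\gamma(z).
\]
The formulas for a rank-one update give $\det(zI-A)=z^nD(z)$ and
\begin{equation}
G(z):=(zI-A)^{-1}=R+\frac{\delta}{D}RJR .
\label{G}
\end{equation}
We abbreviate $\tau_j=\tau_j(z):=\tau_j(zI-N)$. Singular values
interlace under a rank-one perturbation:
\begin{equation}
\tau_{j-1}(z)\le\tau_j(zI-A)\le\tau_{j+1}(z),
\label{interlace}
\end{equation}
whenever the indices make sense. The inequalities on singular values
that we use are in \cite[Section 3.3]{HJ}.

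\begin{prop}\label{reduction}
For all $t,n,\delta$ and $z\ne0$,
\[
\frac{|D|\,\tau_1\tau_2}{\tau_2+n|\delta|}\le\tau_1(zI-A)\le
10n^2\,\frac{|D|\,\tau_1\tau_2}{\tau_2+n|\delta|}.
\]
\end{prop}

\begin{proof}
We may assume $D\ne0$. Let $s_j:=1/\tau_j$, so that $s_1\ge s_2$ are
the two largest singular values of $R$. By \eqref{G},
$DG=R-\delta(\gamma R-RJR)$. For unit vectors $x,y$,
\[
x^{\sT}(\gamma R-RJR)y=\det\big((\1\ \,x)^{\sT}R\,(\1\ \,y)\big),
\]
and this has modulus at most $ns_1s_2$. Thus
$|D|\|G\|\le s_1(1+n|\delta|s_2)$, which is the first inequality.

As $R$ is triangular Toeplitz, its last column is $(I-S)R\1$, and
$\|R\|$ is at most the $\ell^1$-norm of that column. Therefore
$\|R^{\sT}\1\|=\|R\1\|\ge s_1/(2\sqrt n)$. From $DG\1=R\1$ we obtain
$s_1\le2n|D|\|G\|$. By \eqref{G} and $\|G\|\ge s_2$,
\[
\frac{|\delta|s_1^2}{4n}\le|\delta|\|R\1\|^2=|D|\|G-R\|
\le|D|\|G\|\,\frac{2s_1}{s_2}.
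\]
Combining the two bounds gives
$s_1(1+n|\delta|s_2)\le10n^2|D|\|G\|$.
\end{proof}

The next lemma is a version of the pseudomode construction of
\cite{RT} that allows multiple roots.

\begin{lem}\label{modes}
If $z\ne0$, $j\le\min\{d,n\}$ and $|\zeta_j(z)|\le1$, then
$\tau_j(z)\le Cn^j|\zeta_j(z)|^{n-j+1}$, where $C$ depends only on
$\phi$ and $j$.
\end{lem}

\begin{proof}
Let $q(s)=\prod_{i\le j}(s-\zeta_i)=\sum_iq_is^i$. The sequences
$(x_k)_{k\ge1}$ with $\sum_iq_ix_{k+i}=0$ for all $k\ge1$ form a space
of dimension $j$. They satisfy
$(x_{k+1},\dots,x_{k+j})^{\sT}=H^k(x_1,\dots,x_j)^{\sT}$, where the
companion matrix $H$ of $q$ has norm bounded in terms of $j$.
Write the Schur form of $H$ as a diagonal plus a strictly triangular
matrix. A product containing $j$ strictly triangular factors
vanishes, so $\|H^k\|\le Ck^{j-1}|\zeta_j|^{k-j+1}$ for $k\ge j$.

Write $f(s)=\sum_if_is^i$. As $q$ divides $z-f$, we have
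$zx_k=\sum_if_ix_{k+i}$. For $x=(x_1,\dots,x_n)^{\sT}$, the $k$-th
entry of $(zI-N)x$ is thus $\sum_{i>n-k}f_ix_{k+i}$, and
\[
\|(zI-N)x\|\le\beta\|(x_{n+1},\dots,x_{n+d})\|
\le\beta\sqrt d\max_{n\le k<n+d}\|H^k\|\,\|x\| .
\]
Use $d\le n+\deg\phi$ and the min-max principle.
\end{proof}

\subsection{Estimates at a fixed time}

From now on, except in Section \ref{sec:all}, $f$ is fixed and
$n\ge n_0(f)$. Positive constants $c,C$ depend only on $f$.
We write
\[
X\preceq Y\quad\text{if }X\le n^CY,\qquad\qquad
X\approx Y\quad\text{if }X\preceq Y\preceq X .
\]
Recall $\rho_j=\min\{1,|\zeta_j|\}$, and set
\[
\mu_1(z):=\rho_1(z)^{m(p+1)},\qquad\mu_2(z):=\rho_2(z)^{\varpi}.
\]
Both exponents are $n+O(1)$, and $\mu_1\le\mu_2\le1$. Since
$|f(\zeta)|\le\beta|\zeta|^m$ for $|\zeta|\le1$,
\begin{equation}
\rho_1(z)^m\ge\min\{1,|z|/\beta\}.
\label{rho}
\end{equation}

\begin{lem}\label{slow}
Let $z\ne0$.
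\begin{description}
\item{\rm(i)} If $|z'-z|\le n^{-d}|z|$, then
$c\le\mu_j(z')/\mu_j(z)\le C$ for $j=1,2$.
\item{\rm(ii)} If $|z|\le n^{-m}$, then $\mu_1(z)/|z|^{p+1}$ and
$\mu_2(z)/|z|^{k_0}$ lie in $[c,C]$.
\end{description}
\end{lem}

\begin{proof}
Let $g(y)=y+O(y^2)$ be the local inverse of $s\phi(s)^{1/m}$. For
small $z$, the $m$ smallest roots are the numbers $g(y)$ with
$y^m=z$. This gives $\rho_j^m=|z|(1+O(|z|^{1/m}))$ for $j=1,2$, and
(ii) follows.

For (i) it suffices to show $\log\rho_j(z')-\log\rho_j(z)=O(1/n)$.
For small $z$ this holds because $\log(g(y)/y)$ is holomorphic.
For $|z|\ge2\beta$ both terms vanish. In the remaining compact annulus
the roots are bounded away from $0$ by \eqref{rho}. There they can be
matched so as to differ by $O(|z'-z|^{1/d})$, by Ostrowski's theorem
on the continuity of roots \cite[Appendix A]{Ost}.
\end{proof}

\begin{prop}\label{sv}
We have $|a|\approx1$, and there is $K=K(f)>m$ with the following
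properties.
\begin{description}
\item{\rm(i)} For $0<|z|\le2n^{-K}$,
$\gamma(z)=az^{-p-1}(1+\eta(z))$, where $\eta$ is a polynomial and
$|\eta(z)|\le1/10$.
\item{\rm(ii)} For $n^{-K}\le|z|\le n^4$, $\tau_j\approx\rho_j^n$ if
$j\le d$, and $\tau_j\approx1$ if $j>d$.
\item{\rm(iii)} For $0<|z|\le n^4$, $\tau_1\approx\mu_1$ and
$\tau_2\approx\mu_2$.
\end{description}
\end{prop}

\begin{proof}
For each of the $m$ values of $\nu$, \eqref{a} is a polynomial in $p$
that takes the value $\nu\ne0$ at $p=0$. Hence $|a|\approx1$ for large
$n$. The entries of $\phi(S_\nu)^{\pm p}$ are also polynomials in $p$,
so the $\nu$ non-zero singular values of $N^p$ are $\approx1$.

Only the coefficients of $\phi^{p-l}$ of order less than $m(l+1)$
enter $N^{p-l}$. Therefore
\[
\|N^{p-l}\|\le n^{m(l+1)}\Big(1+\sum_i|b_i|n^{-i}\Big)^n
\le Cn^{m(l+1)},
\]
and for $|z|\le n^{-m}/2$ we get
\begin{equation}
\|R(z)-z^{-p-1}N^p\|\le Cn^{2m}|z|^{-p}.
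\label{lead}
\end{equation}
For large $K$ this gives (i). For $|z|\le n^{-K}$ it also gives
$\tau_1\approx|z|^{p+1}$, and $\tau_2\approx|z|^{p+1}$ if $\nu\ge2$.
If $\nu=1$, then $N^p$ has rank one and \eqref{lead} gives
$|z|^p\preceq\tau_2$, while Lemmas \ref{modes} and \ref{slow} give
$\tau_2\preceq\rho_2^{n-1}=\mu_2\approx|z|^p$. This proves (iii) for
$|z|\le n^{-K}$.

For (ii) we use the bidiagonal factorization
$zI-N=-f_d\prod_{i=1}^d(S-\zeta_iI)$, as in \cite{BPZ}. For
$\zeta\ne0$,
\[
\tau_1(S-\zeta I)\ge n^{-1}\min\{1,|\zeta|\}^n,\qquad
\tau_2(S-\zeta I)\ge n^{-1}.
\]
The first bound comes from the Neumann series, and it implies the
second when $|\zeta|\ge1$. When $|\zeta|<1$, put $y=(S-\zeta I)x$. On
the subspace $x_1=0$, the recursion $x_{k+1}=\zeta x_k+y_k$ gives
$\|x\|\le n\|y\|$, which proves the second bound.

The product of the $d$ smallest singular values is
supermultiplicative, and $\tau_{i+j-1}(XY)\ge\tau_i(X)\tau_j(Y)$.
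Hence
\[
(\rho_1\cdots\rho_d)^n\preceq\tau_1\cdots\tau_d,\qquad
1\preceq\tau_{d+1}.
\]
In the range of (ii) we have $\rho_j\approx1$ by \eqref{rho}, and
$\tau_n\preceq1$. Together with Lemma \ref{modes} this gives
$\tau_j\preceq\rho_j^n$ for every $j\le d$. The lower bound on the
product then forces $\tau_j\approx\rho_j^n$. Finally,
$\rho_j^n\approx\mu_j$ in this range for $j=1,2$, which gives the rest
of (iii).
\end{proof}

\section{Eigenvalue Dynamics}\label{sec:ev}

The non-zero eigenvalues of $A$ are the zeros of $D$. For $z\ne0$
define
\begin{equation}
h(z):=n^{-d-1}|z|,\qquad
\Pi(z):=\prod_{\lambda\ne0}\min\Big\{1,\frac{|z-\lambda|}{h(z)}\Big\},
\end{equation}
where $\lambda$ runs over the non-zero eigenvalues with algebraic
multiplicity.

\begin{prop}\label{char}
Let $|\delta|\le n$ and $0<|z|\le n^3$. Then $\D(z,4h(z))$ contains at
most $C$ eigenvalues of $A$, and
\[
|D(z)|\approx\max\{1,|\delta|/\mu_1(z)\}\,\Pi(z).
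\]
\end{prop}

\begin{proof}
Write $h=h(z)$ and $\Lambda=\max\{1,|\delta|/\mu_1(z)\}$. Since
$|D|\le1+n|\delta|/\tau_1$, Proposition \ref{sv} and Lemma \ref{slow}
give
\begin{equation}
|D(z')|\preceq\Lambda\qquad\text{for }|z'-z|\le nh .
\label{upper}
\end{equation}
We claim that
\begin{equation}
\Lambda\preceq|D(z_*)|\qquad\text{for some $z_*$ with }|z_*-z|\le h .
\label{lower}
\end{equation}

Suppose first that $|z|\le n^{-K}$. Then
$|\delta\gamma(z)|\approx|\delta|/\mu_1(z)$. If
$|\delta\gamma(z)|\notin[1/2,2]$, take $z_*=z$. Otherwise
$\Lambda\approx1$. Cauchy's estimate on $\D(z,|z|)$ gives
$|z\eta'(z)|\le1/10$, so
\[
|zD'(z)|=|\delta\gamma(z)|\,
\Big|p+1-\frac{z\eta'(z)}{1+\eta(z)}\Big|\ge\frac13 .
\]
Cauchy's estimate on $\D(z,h)$ now gives \eqref{lower}.

Suppose next that $|z|\ge n^{-K}$, so that $h\approx1$. Let $E$ be the
finite set consisting of $f(1)$ and the critical values of $f$. It
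contains $0$. We have
$\gamma(z)=[s^{n-1}]\{(1-s)^2(z-f(s))\}^{-1}$. Off $E$, the residue
theorem therefore gives $D=F_0-\delta\sum_{j=1}^{d+1}F_j$, where
\begin{equation}
\begin{gathered}
F_0:=1,\qquad
F_j:=\frac{\zeta_j^{-n}}{(1-\zeta_j)^2f'(\zeta_j)}\quad(1\le j\le d),\\
F_{d+1}:=\frac{n}{z-f(1)}-\frac{f'(1)}{(z-f(1))^2}.
\end{gathered}
\label{F}
\end{equation}
Here the roots are taken as local holomorphic branches. Since
$d\zeta_j/dz=1/f'(\zeta_j)$, the Wronskian matrix has the form
\[
\big(F_j^{(k)}\big)_{0\le k,j\le d+1}
=W(n,z)\operatorname{diag}(1,\zeta_1^{-n},\dots,\zeta_d^{-n},1).
\]
The entries of $W$ are polynomials in $n$. In column $j\in\{1,\dots,d\}$
their coefficients are rational functions of $\zeta_j$, the same for
each $j$, with poles only at $0$, $1$ and the zeros of $f'$. In the
other two columns they are rational in $z$, with a pole at most at
$f(1)$. The function $(\det W)^2$ is symmetric in the roots, so
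\[
(\det W(n,z))^2=P(n,z)/Q(z)
\]
for polynomials $P,Q$ depending only on $f$. By Lemma \ref{indep},
$P\not\equiv0$.

The leading coefficient of $P$ in $z$ is a non-zero polynomial in $n$,
and so has modulus at least $c$ for large $n$. Choose
$z'\in\D(z,h/2)$ at distance at least $ch$ from $E$ and from the
boundedly many zeros of $P(n,\cdot)$. Then $1\preceq|\det W(n,z')|$.
As $f$ is locally Lipschitz, the roots $\zeta_j(z')$ are at distance
at least $n^{-C}$ from the poles listed above. Thus
$\|W(n,z')\|\preceq1$, and Cramer's rule gives
$\|W(n,z')^{-1}\|\preceq1$. At $z'$ we have
\[
(D,D',\dots,D^{(d+1)})^{\sT}
=W\,(1,-\delta\zeta_1^{-n},\dots,-\delta\zeta_d^{-n},-\delta)^{\sT}.
\]
It follows that
\[
\Lambda\approx\max\{1,|\delta|\rho_1(z')^{-n}\}
\preceq\max_{k\le d+1}|D^{(k)}(z')|.
\]
Cauchy's estimates on $\D(z',h/2)$ give \eqref{lower}.

To finish, put $g(u)=D(z+hu)/\Lambda$ and $u_*=(z_*-z)/h$. Then
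$|g|\le n^C$ on $|u|\le n$, while $|g(u_*)|\ge n^{-C}$ and
$|u_*|\le1$. By Jensen's formula on $\D(u_*,n-1)$, the number of zeros
of $g$ in $|u|<4$ is at most $2C\log n/\log((n-1)/5)$, which is
bounded. Let $B$ be the Blaschke product for $\D(0,2)$ formed with the
zeros of $g$ in that disk. The function $C\log n-\log|g/B|$ is
harmonic and non-negative there, and is at most $2C\log n$ at $u_*$.
Harnack's inequality gives $|g(0)|\approx|B(0)|$. Since $B$ has
boundedly many factors, $c\,\Pi(z)\le|B(0)|\le\Pi(z)$.
\end{proof}

\begin{rem}
Counting zeros by Wronskians is a classical device; see \cite{VP}.
What matters here is that $\det W$ is polynomial in $n$. This makes
the estimate uniform up to the critical values of $f$, and it covers
symbols such as $s^m$, all of whose roots $\zeta_j$ have the same
modulus.
\end{rem}

\section{Pseudospectrum Dynamics}\label{sec:ps}

\subsection{Size of the pseudospectrum at all times}\label{sec:all}

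In this subsection $t$ and $n$ are arbitrary, and constants depend
only on $\phi$.

\begin{thm}\label{alltimes}
There is $C=C(\phi)$ such that the following hold for all
$1\le t\le n-2$, $\delta\in\C$ and $0<\eps\le1$.
\begin{description}
\item{\rm(i)}
$\D\big(0,C^{-1}(\eps/n^2)^{1/k_0}\big)\subseteq\sigma^0_\eps(A)$.
\item{\rm(ii)} If $\delta a\ne0$ and
$x:=C\{\eps(n+|\delta|^{-1})/|a|\}^{1/k_0}\le1$, then
$\sigma^0_\eps(A)\subseteq\D(0,x)$.
\end{description}
\end{thm}

\begin{proof}
(i) Let $0<|z|\le1$. Taking logarithms in
$1-f(s)/z=\prod_j(1-s/\zeta_j)$ gives
\[
\sum_j\zeta_j^{-(m-1)}=0,\qquad\sum_j\zeta_j^{-m}=m/z .
\]
By \eqref{rho}, $|\zeta_1|^{-m}\le\beta/|z|$. If $m\ge2\beta$, the
second identity yields $|\zeta_2|^m\le2(d/m)|z|$. If $m<2\beta$, the
two identities yield $|\zeta_2|^{m-1}\le d|\zeta_1|^{m-1}$ and
$|\zeta_1|^m\le d|z|$, so $|\zeta_2|^m\le d^3|z|$. Since
$d=m+\deg\phi$, in both cases $|\zeta_2|^m\le C_1|z|$ with
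$C_1=C_1(\phi)\ge1$. By Lemma \ref{modes},
\begin{equation}
\tau_2(z)\le C_2n^2(C_1|z|)^p\qquad\text{for }0<|z|\le1/C_1 .
\label{tau2}
\end{equation}

We deduce that $\tau_2(z)\le n^2(C|z|)^{k_0}$ in this range. If
$\nu=1$, this is \eqref{tau2}. Let $\nu\ge2$. If
$4\beta^{2p}|z|\ge1$, multiply the right side of \eqref{tau2} by this
number. Otherwise
\[
\|R-z^{-p-1}N^p\|\le\tfrac43\beta^p|z|^{-p}
\le\tfrac13\beta^{-p}|z|^{-p-1}.
\]
The matrix $N^p$ has norm at most $\beta^p$ and a $2\times2$ minor
equal to $1$. Its second largest singular value is therefore at least
$\beta^{-p}$, and $\tau_2\le\frac32\beta^p|z|^{p+1}$. This proves the
bound on $\tau_2$, and (i) follows from \eqref{interlace}.

(ii) We have $z^{p+1}D(z)=-\delta a\prod_{j=1}^{p+1}(1-z/\lambda_j)$.
For every $u>0$,
\[
\int_1^2\log|1-uv|\,dv\ge-\log(6e)>-\log17 .
\]
Indeed, for $u\le1/3$ the integrand is at least $-\log3$, and for
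$u>1/3$ the integral is at least
$\log u+\int_{-1/2}^{1/2}\log|v|\,dv$. By averaging over radii, there
is $y\in[x/2,x]$ such that $|z^{p+1}D(z)|\ge17^{-p-1}|\delta a|$ on
$|z|=y$.

On this circle the series for $R$ gives
$1/\tau_1\le(2\beta/y)^{p+1}$ and $1/\tau_2\le(2\beta/y)^{k_0}$. For
the second bound with $\nu=1$, omit the rank-one term $z^{-p-1}N^p$.
By Proposition \ref{reduction} and $p+1\le2k_0$,
\[
\|G(z)\|\le(34\beta)^{2k_0}\Big(\frac{4\beta}{x}\Big)^{k_0}
\frac{n+|\delta|^{-1}}{|a|}\le\frac1\eps,
\]
provided $C\ge4\beta(34\beta)^2$. So the circle does not meet
$\sigma_\eps(A)$.
\end{proof}

\begin{rem}\label{sharp}
The exponent $1/k_0$ is larger than the exponent in \eqref{old}, and
by (i) it is optimal. If all $b_j\ge0$, then $a\ge1$.
The hypothesis $a\ne0$ is implicit in the count of $p+1$ non-zero
eigenvalues in \cite{MKS2}, and it cannot be dropped. For $\nu=2$ we
have $a=2+pb_1$, and if this vanishes and $\delta\neq0$,
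Proposition \ref{reduction} gives $\tau_1(zI-A)=O(|z|^{k_0+1})$ as
$z\to0$. If $\nu=2$ and $\delta a\ne0$, then \eqref{G} gives
\begin{equation}
\lim_{z\to0}|z|^{k_0}\|G(z)\|=\|N^p-a^{-1}N^pJN^p\|
=\frac{2}{|2+pb_1|}.
\label{example}
\end{equation}
\end{rem}

\subsection{Norm of the resolvent and shape of the pseudospectrum}

We return to a fixed $f$ and define
\[
\mu(z):=\operatorname{median}\{\mu_1(z),\ |\delta|,\ \mu_2(z)\}.
\]
Lemma \ref{slow} (i) holds for $\mu$ as well.

\begin{thm}\label{resolvent}
There are $C$ and $n_0$, depending only on $f$, such that for
$n\ge n_0$, $|\delta|\le n$ and $0<|z|\le n^3$,
\[
n^{-C}\mu(z)\Pi(z)\le\tau_1(zI-A)\le n^{C}\mu(z)\Pi(z).
\]
At most $C$ factors of $\Pi(z)$ differ from $1$.
\end{thm}

\begin{proof}
By Propositions \ref{reduction}, \ref{sv} (iii) and \ref{char},
\[
\tau_1(zI-A)\approx
\max\{\mu_1,|\delta|\}\,\frac{\mu_2}{\max\{\mu_2,|\delta|\}}\,\Pi .
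\]
Since $\mu_1\le\mu_2$, the coefficient of $\Pi$ is the median.
\end{proof}

For a non-zero eigenvalue $\lambda$, let $q_\lambda$ be the number of
eigenvalues in $\D(\lambda,4h(\lambda))$. It is bounded in terms of
$f$ by Proposition \ref{char}.

\begin{thm}\label{shape}
There are $C$ and $n_0$, depending only on $f$, with the following
property. Let $n\ge n_0$, $0<|\delta|\le n$ and
$0<\eps\le n^{-C}\min\{1,|\delta|\}$, and put
$r_\pm:=(n^{\pm C}\eps)^{1/\varpi}$. Then
\begin{equation}
\Omega^0(r_-)\subseteq\sigma^0_\eps(A)\subseteq\Omega^0(r_+)
\label{component}
\end{equation}
and
\begin{equation}
\Omega(r_-)\subseteq\sigma_\eps(A)\subseteq\Omega(r_+)\cup
\bigcup_{\lambda\ne0}\D\Big(\lambda,\
2h(\lambda)\min\Big\{1,\frac{n^C\eps}{\mu(\lambda)}\Big\}^{1/q_\lambda}\Big).
\label{whole}
\end{equation}
\end{thm}

\begin{proof}
Let $C_0$ be the constant of Theorem \ref{resolvent}, and take
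$C=C_0+1$. As $r_\pm\le1$, we have
$\Omega(r_\pm)=\{\mu_2<n^{\pm C}\eps\}\subseteq\D(0,\beta)$. Since
$\mu\Pi\le\mu_2$, Theorem \ref{resolvent} gives both left inclusions.

Let $z\in\sigma_\eps(A)\setminus\Omega(r_+)$. Then
$0<|z|\le\|A\|+1\le n^3/2$ and
$\mu(z)\ge\min\{|\delta|,\mu_2(z)\}\ge n^C\eps$. Hence
\[
\Pi(z)<n^{C_0}\eps/\mu(z)<1 .
\]
The non-zero eigenvalue $\lambda$ nearest to $z$ thus satisfies
$|z-\lambda|<h(z)<2h(\lambda)$. Every eigenvalue that contributes to
$\Pi(z)$ lies in $\D(\lambda,4h(\lambda))$. Using Lemma \ref{slow}, we
get
\[
\big(|z-\lambda|/h(z)\big)^{q_\lambda}\le\Pi(z)<n^C\eps/\mu(\lambda),
\]
which proves \eqref{whole}.

For the same $z$, Proposition \ref{char} provides a circle centered at
$z$, with radius in $[h(z)/2,h(z)]$, at distance at least $ch(z)$ from
all eigenvalues. On this circle $\Pi$ and $\mu/\mu(z)$ are bounded
below by a positive constant. So there
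$\tau_1(z'I-A)\ge cn^{-C_0}\mu(z)\ge cn\eps\ge\eps$. The circle avoids
$\sigma_\eps(A)$ and separates $z$ from $0$, so
$z\notin\sigma^0_\eps(A)$. Thus the connected set $\sigma^0_\eps(A)$
lies in $\Omega(r_+)$, and \eqref{component} follows.
\end{proof}

\begin{rem}
(i) We have $r_\pm=\eps^{1/\varpi}(1+O(\log n/n))$ uniformly in
$\eps$, and the sets in \eqref{component} do not involve $\delta$.
This independence of $\delta$ was seen numerically in \cite{MKS2}.

(ii) If $1/n\le|\delta|\le n$ and $q_\lambda=1$,
Theorem \ref{resolvent} determines the condition number of $\lambda$:
\[
\lim_{z\to\lambda}|z-\lambda|\,\|G(z)\|\approx
|\lambda|\,\rho_2(\lambda)^{-\varpi}.
\]
It is at most polynomial in $n$ when $|\zeta_2(\lambda)|\ge1$.

(iii) By \eqref{example}, the factor $n^C$ in the upper bound of
Theorem \ref{resolvent} cannot be replaced by a constant when
$b_1\ne0$.
\end{rem}

\subsection{Symbol curves with size reduction}

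Let $\phi(s)=1+bs$ with $b\ge0$. Let $\theta_0(r)$ be the smallest
$\theta>0$ for which $f(re^{i\theta})$ is real. The region conjectured
in \cite{MKS2} is $\Gamma_b(\eps^{1/\varpi})$, where
\begin{gather*}
\widetilde f_r:=\{f(re^{i\theta}):
\theta_0(r)\le\theta\le2\pi-\theta_0(r)\},\\
\Gamma_b(r):=\widetilde f_r\cup
\{z\notin\widetilde f_r:w(\widetilde f_r,z)\ne0\},
\end{gather*}
and $w$ is the winding number. This set is compact, whereas
$\sigma^0_\eps(A)$ is open, so the conjecture has to be read
asymptotically.

\begin{cor}\label{conj}
Let $\phi(s)=1+bs$ with $b\ge0$. Under the hypotheses of
Theorem \ref{shape}, with $C$ increased by one,
\[
\Gamma_b(r_-)\subseteq\sigma^0_\eps(A)\subseteq\Gamma_b(r_+).
\]
For complex $b\ne0$ the same holds with $\Gamma_b$ replaced by
$e^{-im\arg b}\,\Gamma_{|b|}$.
\end{cor}

\begin{proof}
For $b\ge0$, Lemma \ref{geometry} shows that $\Omega(r)$ is connected
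and has closure $\Gamma_b(r)$. Since
$\overline{\Omega(r')}\subseteq\Omega(r)$ for $r'<r$, the claim
follows from \eqref{component}. For $b=|b|e^{i\chi}$, the identity
$s^m(1+bs)=e^{-im\chi}u^m(1+|b|u)$ with $u=e^{i\chi}s$ shows that
$\Omega(r)$ is merely rotated.
\end{proof}

\section{Gaussian Perturbations}\label{sec:gauss}

Let $Z$ be an $n\times n$ matrix whose entries have independent
standard normal real and imaginary parts. For $0\le r<1$ put
\begin{equation}
U_r(z):=\log|z|-\log\rho_1(z)+\sum_{j=2}^d\log^+\frac{r}{\rho_j(z)}.
\end{equation}
As in \cite{Sni,BPZ,Bas}, we compare a noisy determinant with a
product of truncated singular values. The new input is
Proposition \ref{char}.

\begin{thm}\label{gauss}
There is $C=C(f)$ with the following property. Let
$1/n\le|\delta|\le n$, $0\le\eps\le n^{-C}$ and $r=\eps^{1/n}$, and
let $\widetilde\lambda_1,\dots,\widetilde\lambda_n$ be the eigenvalues
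of $A+\eps Z$. Then for $\psi\in C^2_c(\C)$ and $n\ge n_0(f,\psi)$,
\[
\E\,\bigg|\frac1n\sum_{j=1}^n\psi(\widetilde\lambda_j)
-\frac1{2\pi}\int_\C U_r\,\Delta\psi\,d^2z\bigg|
\le C(f,\psi)\,\frac{\log n}{n}.
\]
\end{thm}

\begin{proof}
Fix $z\in\operatorname{supp}\psi$ with $|z|\ge1/n$ and $D(z)\ne0$.
Write $\tau'_j=\tau_j(zI-A)$ and $e(z)=\log n+|\log\Pi(z)|$. By
Propositions \ref{sv} and \ref{char}, $\tau_1|D|\approx\Pi$. Hence
\[
\prod_{j=1}^{n-1}\frac{\tau_{j+1}}{\tau'_j}
=\frac{\tau'_n}{\tau_1|D|}\preceq\frac1\Pi .
\]
Each factor is at least $1$ by \eqref{interlace}, so
$\log\tau'_j=\log\tau_{j+1}+O(e(z))$ for $j<n$. By
Proposition \ref{sv} (ii) we can choose $C$ so that
$\tau_{d+1}\ge n\eps$. Then $\tau'_j\ge n\eps$ for $j\ge d+2$, and
\begin{align*}
L:=\sum_{j=1}^n\log\max\{\tau'_j,\eps\}
&=n\log|z|+\log|D|+\sum_{j\le d+1}\log^+\frac{\eps}{\tau'_j}\\
&=nU_r(z)+O(e(z)).
\end{align*}

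Let $X=\log|\det(zI-A-\eps Z)|-L$. By unitary invariance we may
replace the matrix in this determinant by $\Sigma+\eps Z$, where
$\Sigma=\operatorname{diag}(\tau'_1,\dots,\tau'_n)$. Distinct
principal minors of $Z$ are orthogonal, and one of size $k$ has second
moment $2^kk!\le(2n)^k$. Therefore
\[
\E|\det(\Sigma+\eps Z)|^2\le\prod_j\big((\tau'_j)^2+2n\eps^2\big)
\le(1+2n)^{d+1}(1+2/n)^ne^{2L},
\]
and $\E X^+\le\frac12\log(1+\E e^{2X})=O(\log n)$.

For a lower bound, let $k\le d+1$ be the number of $j$ with
$\tau'_j<\eps$. Let $\Sigma_k$ and $Z_k$ be the upper left $k\times k$
blocks. Multiply all entries of $Z$ outside $Z_k$ by $u\in\C$. For
$|u|=1$ the law of $Z$ is unchanged, and the logarithm of the modulus
of the determinant is subharmonic in $u$. Comparison with $u=0$ gives
\[
\E\log|\det(\Sigma+\eps Z)|\ge\sum_{j>k}\log\tau'_j
+\E\log|\det(\Sigma_k+\eps Z_k)| .
\]
The same argument applied to $|\det(u\Sigma_k+\eps Z_k)|$ bounds the
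last term below by $k\log\eps+\E\log|\det Z_k|$. Thus $\E X\ge-O(1)$,
and $\E|X|=2\E X^+-\E X=O(\log n)$. We have shown that
\begin{equation}
\E\,\big|\log|\det(zI-A-\eps Z)|-nU_r(z)\big|=O(e(z)).
\label{logdet}
\end{equation}

Each eigenvalue of $A$ contributes $O(n^{-2d-2})$ to the integral of
$|\log\Pi|$ over $\operatorname{supp}\psi$. So the left side of
\eqref{logdet} has integral $O(\log n)$ over
$\operatorname{supp}\psi\setminus\D(0,1/n)$. The same bound holds over
$\D(0,1/n)$. Indeed,
\[
\int_{|z|<1/n}\big|\log|z-\lambda|\big|\,d^2z
=O\big(n^{-2}(\log n+\log^+|\lambda|)\big),
\]
while $\E\log^+\|A+\eps Z\|=O(\log n)$, and
$U_r(z)=O(1+|\log|z||)$ by \eqref{rho}. The theorem now follows from
\[
\sum_j\psi(\widetilde\lambda_j)
=\frac1{2\pi}\int_\C\log|\det(zI-A-\eps Z)|\,\Delta\psi\,d^2z .
\qedhere
\]
\end{proof}

\begin{cor}\label{separation}
Fix $f$, $\delta\ne0$ and $0\le r<1$. The empirical eigenvalue
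distribution of $A+r^nZ$ converges weakly in probability to the
probability measure $\Xi_r:=\Delta U_r/(2\pi)$. Moreover:
\begin{description}
\item{\rm(i)} On the open set $f(\D(0,r))$, $\Xi_r$ agrees with the
image under $f$ of the uniform probability measure on $r\T$.
\item{\rm(ii)} On the open set $\{|\zeta_2|>r\}$, $\Xi_r$ agrees with
the noiseless limit $\Xi_0$, which is carried by
$\{|\zeta_1|=1\}\cup\{|\zeta_1|=|\zeta_2|<1\}$.
\end{description}
\end{cor}

\begin{proof}
By Theorem \ref{gauss}, $\Xi_r$ is a positive measure and is the vague
limit. It has mass one because $U_r=\log|z|$ for $|z|>\beta$. Where
$|\zeta_1|<r$, Jensen's formula gives
\[
U_r(z)=\frac1{2\pi}\int_0^{2\pi}\log|z-f(re^{i\theta})|\,d\theta-\log r .
\]
Where $|\zeta_2|>r$, we have $U_r=U_0$. Finally, $U_0$ is harmonic off
the set stated in (ii).
\end{proof}

For $\phi=1+bs$ with $b>0$, Appendix \ref{app:geo} shows that
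$f(\D(0,r))$ is the interior of the outer loop of $f(r\T)$, and that
$\{|\zeta_1|=1\}$ is the outer loop of $f(\T)$. So (i) gives the
reduced inner curve $\widetilde f_r$, and (ii) gives the unreduced
outer loop. This is the separation reported in \cite{MKS1,MKS2}.

\section{Future Problems}\label{sec:future}

\begin{description}
\item{(1)} The constants in Theorems \ref{resolvent}, \ref{shape} and
\ref{gauss} depend on $t$. When $t$ grows with $n$,
Theorem \ref{alltimes} bounds the size of $\sigma^0_\eps(A)$, but we
have not determined its shape.
\item{(2)} The conjecture in \cite{MKS2} is stated in a setting that
also allows symbols in the Wiener class. Our Wronskian argument needs
finitely many roots and does not cover non-polynomial symbols.
\item{(3)} For perturbations of rank $k$ in general position,
interlacing suggests that $\zeta_{k+1}$ replaces $\zeta_2$. A proof
would need an analogue of Proposition \ref{char} for a $k\times k$
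determinant.
\end{description}

\appendix

\section{Non-vanishing of the Wronskian}

\begin{lem}\label{indep}
For some integer $n\ge1$, the functions $F_0,\dots,F_{d+1}$ in
\eqref{F} are linearly independent. Consequently $P\not\equiv0$.
\end{lem}

\begin{proof}
We work in a sector near $z=\infty$. Write
$f(1/x)=f_dx^{-d}\widehat f(x)$, where $\widehat f$ is a polynomial
with $\widehat f(0)=1$. Let $x(y)$ be the local inverse of
$y=x\widehat f(x)^{-1/d}$. With $y=(z/f_d)^{-1/d}$ and
$\omega=e^{2\pi i/d}$, the roots can be labeled as
$\zeta_j=1/x(\omega^jy)$. Since
$\zeta^{-n}(1-\zeta)^{-2}d\zeta=-x^n(1-x)^{-2}dx$, we get
\[
F_j=-\frac{dy}{dz}\sum_{l\ge0}e_l\,\omega^{j(n+l+1)}y^{n+l},
\qquad1\le j\le d,
\]
where a change of variable in the residue gives
\[
e_l=\operatorname*{Res}_{x=0}\frac{x^n\,y(x)^{-n-l-1}}{(1-x)^2}
=[x^l]\,\frac{\widehat f(x)^{(n+l+1)/d}}{(1-x)^2}.
\]
Each $e_l$ is a polynomial in $n$ that equals $l+1$ at $n=-l-1$. We
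can therefore fix $n\ge1$ with $e_0e_1\cdots e_{d-1}\ne0$.

Suppose $\sum_jc_jF_j=0$. As $z\to\infty$ we have $F_0=1$,
$F_{d+1}\sim n/z$, and $F_j=o(1/z)$ for $1\le j\le d$. Hence
$c_0=c_{d+1}=0$. The coefficients of $y^{n+l}$ then give
$\sum_{j=1}^dc_j\omega^{j(n+l+1)}=0$ for $0\le l<d$, so all $c_j$
vanish. The Wronskian of linearly independent holomorphic functions
is not identically zero.
\end{proof}

\section{The set $\Omega(r)$ when $\phi(s)=1+bs$}\label{app:geo}

\begin{lem}\label{geometry}
Let $b\ge0$ and $r>0$. Then $\Omega(r)$ is connected, and
$\overline{\Omega(r)}=\Gamma_b(r)$.
\end{lem}

\begin{proof}
If $b=0$, then $\Omega(r)=\D(0,r^m)$ and $\widetilde f_r$ is its
boundary traversed $m-1$ times. Let $b>0$.

For $\operatorname{Re}s\ge0$, $s\ne0$, we have
$\operatorname{Re}(sf'(s)/f(s))>m$. So $\arg f(\varrho e^{i\theta})$
increases on $|\theta|\le\pi/2$ and reaches $\pi$ at
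$\theta_0(\varrho)<\pi/m$, which is continuous in $\varrho$. The loop
\[
L_\varrho:=\{f(\varrho e^{i\theta}):|\theta|\le\theta_0(\varrho)\}
\]
is thus a positively oriented Jordan curve, star-shaped about $0$.
Since $|f(\varrho e^{i\theta})|$ decreases strictly in
$|\theta|\in[0,\pi]$, the rest of $f(\varrho\T)$ lies inside
$L_\varrho$. The loops shrink continuously to $0$ as $\varrho\to0$.
Hence every $z\ne0$ inside $L_\varrho$ lies on some $L_{\varrho'}$
with $\varrho'<\varrho$. By the argument principle, $f(\D(0,\varrho))$
has no point outside $L_\varrho$. Being open, it is exactly the
interior of $L_\varrho$.

Let $V=\{\varrho e^{i\theta}:\varrho>0,\ |\theta|<\theta_0(\varrho)\}$.
As a function of $\log s$, $\log f$ has a derivative with positive
real part on the convex strip $|\operatorname{Im}\log s|<\pi/2$, so it
is injective there. Since $|\arg f|<\pi$ on $V$, the function $f$ is
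univalent on $V$. We claim that
\[
\Omega(r)=f\big(\D(0,r)\setminus V\big).
\]
Of two roots in $\D(0,r)$, at most one lies in $V$, which gives
``$\subseteq$''. Conversely, let $s\in\D(0,r)\setminus V$. If
$f(s)=0$, then $f(s)\in\Omega(r)$. If $|\arg s|=\theta_0(|s|)$, then
$\bar s$ is a second root. Otherwise $f(s)$ is inside $L_{|s|}$, and
there is a second root of smaller modulus. This proves the claim.
It follows that $\Omega(r)$ is connected and that
$\widetilde f_r\subseteq\overline{\Omega(r)}$.

For $z\notin f(r\T)$, the number of roots in $\D(0,r)$ is
$w(L_r,z)+w(\widetilde f_r,z)$. Outside $L_r$ both terms vanish.
Inside $L_r$ the first term is $1$ and there is at least one root.
So the open sets $\Omega(r)$ and $\{w(\widetilde f_r,\cdot)\ne0\}$
agree off the nowhere dense set $f(r\T)$, and they have the same
closure. As $\Gamma_b(r)$ is closed, it equals $\overline{\Omega(r)}$.
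\end{proof}

\end{document}
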